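# Near-Optimality Guarantees for Bayesian Optimisation with Arbitrary Gaussian Process Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a tractable method can come to the Bayes-optimal policy for maximising a function drawn from a Gaussian process (GP). Take any Gaussian prior on $N$ points with variances at most one. Suppose that some policy reaches expected simple regret $\epsilon$ with $n$ adaptive linear measurements, and let $L=2+\log(N/\epsilon)$. We show that Thompson sampling with an added rejection step reaches regret $O(L\epsilon)$ with $O(nL^4)$ noise-free evaluations, in polynomial time. The proof rests on a lower bound for adaptive policies that holds for every mean and kernel. We extend the guarantee to continuous domains and, with a one-step acquisition function, to noisy evaluations. We also show that $O(L^3)$ rounds of adaptivity always suffice. For our sampling algorithm, the factor $L$ in the regret is tight up to $(\log L)^2$.

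## 1 INTRODUCTION

Bayesian optimisation places a GP prior on an expensive function and uses the posterior to decide where to evaluate it (Močkus, 1975). The best policy for a given budget solves a dynamic programme whose size is exponential in the budget, so practical methods look only one step ahead. Frazier (2018) lists two related open problems: to bound the gap between such methods and the optimal policy in finite time, and to determine whether planning ahead can bring a large benefit. An older difficulty is that the performance of the optimal policy is itself unknown for most priors (Wasilkowski, 1992).

In this work we resolve these questions up to logarithmic factors in the regret and the number of evaluations, for all Gaussian priors at once. We compare directly with an arbitrary policy, without computing the optimal rate. The comparison uses the Hessian of the expected maximum. If the eigenvalues of this matrix are spread out, no policy can remove the remaining regret cheaply. If they are concentrated, evaluating a likely maximiser makes measurable progress.

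Our contributions are the following.

- We give a polynomial-time variant of Thompson sampling that matches the Bayes-optimal noise-free policy up to logarithmic factors. This holds even when that policy may observe arbitrary linear functionals.
- We prove a corresponding guarantee for a one-step acquisition function under Gaussian noise.
- We show that, at the same logarithmic cost, any sequential policy can be replaced by polylogarithmically many non-adaptive batches.

**Related Work.** Most regret bounds for GP priors are expressed through the information gain of the kernel (Srinivas et al., 2010; Iwazaki, 2025), and do not compare with the best policy for the prior. Scarlett (2018) gives nearly matching bounds on noisy cumulative regret for smooth priors in one dimension. Without noise, de Freitas et al. (2012) obtain fast rates for smooth priors, while Calvin (2007), Calvin et al. (2017) and Grill et al. (2018) study Brownian motion. Grünewälder et al. (2010) obtain near-optimality for the worst prior in a Hölder class, and Wang et al. (2026) analyse Thompson sampling for the worst function in an RKHS ball. Our guarantee instead holds for each prior separately.

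Direct comparisons with the optimal policy are known for independent alternatives (Guha and Munagala, 2007). They are also known for priors given as an explicit list of hypotheses (Golovin et al., 2010; Chen et al., 2015), but discretising a general Gaussian vector makes that list exponentially long. For correlated Gaussian beliefs, Frazier et al. (2009) show that the knowledge gradient is optimal for one measurement and in the limit, and give an additive suboptimality bound in between. We know of no earlier polylogarithmic comparison for general Gaussian priors.

Our proofs use several existing techniques:

- The step from a Frobenius norm to information about the maximiser follows Russo and Van Roy (2016).
- Entropy-type bounds weighted by posterior standard deviations appear in O'Donoghue and Lattimore (2021), and the Hessian of a smoothed maximum in Abernethy et al. (2014).
- We use the rotation argument of Pisier (1986), and adapt the anti-concentration arguments of Nazarov (2003) and Chernozhukov et al. (2015).
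- Running a policy on an independent sample is a standard way to bound adaptivity gaps (Gupta et al., 2017).
- Redrawing Thompson samples goes back to Russo (2016). Epperly and Moreno (2023) use rejection based on posterior variance for quadrature.

## 2 BAYESIAN OPTIMISATION WITH GAUSSIAN PROCESSES

Let $X$ be a set of $N$ points and let $f\sim\mathcal N(m,k)$ be a Gaussian vector indexed by $X$. We fix the scale by assuming $k(x,x)\le1$. The covariance may be singular. We write $x^*$ for the maximiser of $f$, with ties broken in a fixed order.

A *measurement* is a pair $(a,\lambda)\in\mathbb R^X\times[0,\infty)$. It returns $\langle a,f\rangle+\lambda Z$, where $Z$ is a fresh standard normal variable. An *evaluation* at $x$ is the measurement that returns $f(x)$. A *policy of length $n$* chooses $n$ measurements in sequence and then recommends a point $\hat x$. Each choice is a measurable function of the earlier outcomes and an independent random seed.

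We write
$$f(x)=m(x)+\langle\phi_x,\xi\rangle,\qquad \sigma_x=|\phi_x|\le1,$$
where $\xi$ is a standard Gaussian vector and $|\cdot|$ is the Euclidean norm. We append the noise variables to $\xi$ as further coordinates, on which all $\phi_x$ vanish. The $i$-th outcome is then a known constant plus $\langle u_i,\xi\rangle$, for a vector $u_i$ determined by the past.

Let $P$ be the orthogonal projector onto the span of $u_1,\dots,u_n$. Conditioning on one outcome at a time gives
$$\xi\mid\text{seed and outcomes}\ \sim\ \mathcal N(P\xi,\ I-P).\tag{1}$$
The posterior is therefore Gaussian with features $(I-P)\phi_x$, and every statement that we prove for priors also applies to posteriors. We denote the posterior mean, covariance and standard deviation after $t$ rounds by $\mu_t$, $k_t$ and $\sigma_t$.

## 3 BAYES OPTIMALITY

We measure a policy by its average loss under the prior.

**Definition 1 (Bayes Regret).** The regret of a policy $\mathcal A$ is $R(\mathcal A)=\mathbb E[f(x^*)-f(\hat x)]$.

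**Definition 2 (Bayes Complexity).** For $\epsilon\in(0,1)$, let $n^*(\epsilon)$ be the least $n\ge1$ for which some policy of length $n$ has regret at most $\epsilon$.

The policy in Definition 2 has unlimited computation and may use any measurements. We aim to match it efficiently, using evaluations only. Throughout, we fix $\epsilon\in(0,1)$ and set
$$L=2+\log(N/\epsilon).$$
All our methods recommend a maximiser of the posterior mean. Since $\mu_t$ is a martingale, their regret $\mathbb E\max f-\mathbb E\max\mu_t$ is non-increasing in $t$.

## 4 BOUNDS FOR NOISE-FREE OPTIMISATION

This section presents the algorithm and its guarantee. All proofs are in the Supplementary Material.

**Outline of Approach.** Let $p_x=\mathbb P(x^*=x)$ and $c_x=\mathbb E[\xi\mid x^*=x]$, with $c_x=0$ if $p_x=0$. Define
$$H=\mathbb E[\phi_{x^*}\xi^\top]=\sum_xp_x\phi_xc_x^\top,\qquad \rho=\operatorname{tr}H .$$
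Then
$$\rho=\mathbb Ef(x^*)-\sum_xp_xm(x)\ \ge\ \mathbb E\max f-\max m.\tag{2}$$
Thus $\rho$ is the regret of a Thompson sample, and it bounds the regret of stopping immediately.

We first show that a policy with regret much smaller than $\rho/L$ must measure directions carrying an $\Omega(1/L)$ share of the trace of $H$. This forces $H$ to have a large Frobenius norm. We then turn that norm into a decrease of a potential comparable to the remaining uncertainty about the maximum.

**Lower Bound for Adaptive Policies.** We begin with the structure of $H$. Let $\bar\phi=\mathbb E\phi_{x^*}$.

**Proposition 1.** *The matrix $H$ is symmetric and positive semidefinite, and $\mathbb E|\phi_{x^*}-\bar\phi|\le\frac\pi2\rho$.*

For a policy $\mathcal A$ with random projector $P$, let $\Lambda(\mathcal A)=\mathbb E\operatorname{tr}(PH)$.

**Proposition 2.** *Every policy $\mathcal A$ of length $n$ satisfies*
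$$\rho\le4L\big(2R(\mathcal A)+\epsilon\big)+(4L+1)\Lambda(\mathcal A),\qquad 0\le\Lambda(\mathcal A)\le\sqrt n\,\|H\|_F .$$

The adaptive choice of measurements enters this bound only through the average projector $\mathbb EP$.

**Progress of the Posterior.** For a vector $z$ in feature space, define
$$\Psi(z)=\sum_x|\phi_x-z|\;p_x\log(e/p_x),$$
where terms with $p_x=0$ vanish. This potential falls when we learn about $x^*$, and also when the variances of likely maximisers shrink. Note that $\Psi(0)\le1+\log N\le L$.

**Proposition 3.** *For every $z$ we have $\rho\le\Psi(z)$. If $|z|\le1$, then also*
$$\Psi(z)\le L\,\mathbb E|\phi_{x^*}-z|+\epsilon.\tag{3}$$
*Consider a fixed batch of measurements with projector $P$, and let $\Psi'$ be the potential of the resulting posterior. Let $\nu_x$ be the unit vector along $\phi_x-z$, or zero if $\phi_x=z$. Then, for every $z$,*
$$\Psi(z)-\mathbb E\Psi'\big((I-P)z\big)\ \ge\ \frac12\sum_xp_x|\phi_x-z|\big(|Pc_x|^2+|P\nu_x|^2\big)\ \ge\ \operatorname{tr}(PH).\tag{4}$$

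**Sampling Algorithm.** The weights in Eqn (4) suggest evaluating $x$ with probability proportional to $p_x\sigma_x$. Algorithm 1 approximates this by rejection, with at most $M$ proposals per round. The case $M=1$ is ordinary Thompson sampling.

> **Algorithm 1** Thompson sampling with rejection
>
> **Input:** prior $(m,k)$; budget $T$; number of proposals $M\ge1$
>
> 1. **for** $t=0,\dots,T-1$ **do**
> 2. &emsp;**repeat** at most $M$ times
> 3. &emsp;&emsp;Draw a function from the posterior and let $y$ be its maximiser
> 4. &emsp;&emsp;With probability $\sigma_t(y)$, leave the inner loop
> 5. &emsp;Evaluate $f$ at the last proposal $y$ and update the posterior
> 6. **return** a maximiser of $\mu_T$

**Proposition 4.** *Let $S=\sum_xp_x\sigma_x$ and $U=\max\{\rho,S\}$. Let $\Delta$ be the expected decrease of $\Psi(0)$ in one round of Algorithm 1. Then every policy $\mathcal A$ of length $n\ge1$ satisfies*
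$$U\le4\pi L\big(2R(\mathcal A)+\epsilon\big)+15L\sqrt{2n\Delta\,(U+1/M)}.$$

Applying Proposition 4 to each successive posterior gives our main result.

**Theorem 1.** *For every Gaussian prior with variances at most one, every $\epsilon\in(0,1)$ and every $\eta\ge80L\epsilon$, Algorithm 1 has regret at most $\eta$ whenever*
$$T\ \ge\ 2000\;n^*(\epsilon)\,L^3\log(1/\epsilon)\Big(1+\frac1{M\eta}\Big).$$
*In particular, with $M=\lceil1/\epsilon\rceil$, it reaches regret $80L\epsilon$ in $O(n^*(\epsilon)L^4)$ evaluations.*

The algorithm does not need to know $n^*(\epsilon)$. It is itself a policy, so its regret curve, which can be simulated, determines the Bayes complexity up to the stated factors. The theorem also shows that general linear measurements gain at most these factors over function values. For ordinary Thompson sampling it gives regret $O(L\epsilon+n^*(\epsilon)L^4/T)$ once $T\ge4000\,n^*(\epsilon)L^4$.

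For continuous domains, let $f$ be a GP on $[0,1]^d$ with variances at most one. Assume that it is a Gaussian element of a separable Banach space continuously embedded in $C([0,1]^d)$. A policy may observe any continuous linear functionals on this space, such as values, integrals or, where available, derivatives.

**Corollary 1.** *Suppose that $\mathbb E(f(x)-f(y))^2\le C^2\|x-y\|_\infty^{2\alpha}$ for some $\alpha\in(0,1]$. If some policy reaches regret $\epsilon\le1/4$ with $n\ge1$ functionals, then Algorithm 1 on a suitable grid reaches regret $O(d\epsilon\log(d/\epsilon))$ with $O(nd^3\log^4(d/\epsilon))$ evaluations. The constants depend only on $C$ and $\alpha$.*

**Computational Complexity.** Factorising the prior covariance takes $O(N^3)$ operations. Drawing a posterior sample and projecting the features each take $O(N^2)$. Algorithm 1 therefore uses $O(N^3+TMN^2)$ arithmetic operations and random draws. In Corollary 1 the grid is exponentially large in $d$, so that result bounds only the number of evaluations.

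## 5 NOISY AND BATCHED OPTIMISATION

We now turn to noisy evaluations and to batches. Both cases follow from one principle: it is enough to capture, in every round, a fixed share of the trace that a good policy would capture. Write $H_t$ and $\Lambda_t(\mathcal A)$ for the quantities of Section 4 under the posterior after $t$ rounds.

**Proposition 5.** *Let $R(\mathcal A)\le\epsilon$ and $\gamma\in(0,1]$. Suppose that in each round a method selects a batch using its past data and independent randomness, and that the projector $P_t$ of this batch satisfies*
$$\mathbb E[\operatorname{tr}(P_tH_t)\mid\text{past}]\ \ge\ \gamma\big(\Lambda_t(\mathcal A)-\epsilon\big).\tag{5}$$
*Then its regret is at most $33L\epsilon$ after $\lceil15\gamma^{-1}L^2\log(1/\epsilon)\rceil$ rounds.*

Suppose that the only available measurements are $f(y)+\lambda Z$, for a fixed $\lambda>0$. Define the acquisition function
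$$\alpha_t(y)=\frac{\mathbb E_t\big[k_t(y,x^*)\,(f(y)-\mu_t(y))\big]}{\lambda^2+\sigma_t^2(y)},$$
where $\mathbb E_t$ denotes posterior expectation.

**Theorem 2.** *If some policy reaches regret $\epsilon$ with $n\ge1$ noisy evaluations, then always evaluating a maximiser of $\alpha_t$ reaches regret $33L\epsilon$ with*
$$\big\lceil15\,n(1+\lambda^{-2})L^2\log(1/\epsilon)\big\rceil$$
*noisy evaluations. The same holds when $\alpha_t$ is estimated from $O\big(Ln^2(1+\lambda^{-2})^2/\epsilon^2\big)$ posterior samples per round.*

To *replay* a policy $\mathcal A$, draw a function from the current posterior and simulate $\mathcal A$ on it. Then perform the measurements that it chose on $f$, as a single batch.

**Theorem 3.** *If $\mathcal A$ has length $n$ and regret at most $\epsilon$, then $\lceil15L^2\log(1/\epsilon)\rceil$ successive replays reach regret $33L\epsilon$.*

Each batch has size $n$ and consists of measurements chosen by $\mathcal A$. The number of rounds depends on neither $n$ nor the noise level.

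## 6 TIGHTNESS OF THE BOUNDS

The first example below shows that ordinary Thompson sampling cannot have a logarithmic dependence on $1/\epsilon$, which explains the rejection step. The second shows that the regret factor in Theorem 1 is nearly tight for Algorithm 1.

**Proposition 6.** *There is a constant $c>0$ with the following properties.*

*(a) For every $T\ge2$ there is a prior on two points for which one evaluation gives zero regret, while Algorithm 1 with $M=1$ has regret at least $c/(T\sqrt{\log T})$.*

*(b) Fix $\kappa>0$. For all large even $N$ there are a prior and an $\epsilon\in[1/\log N,1)$ such that $O(L^3)$ evaluations suffice for regret $\epsilon$, while Algorithm 1 with $MT\le L^\kappa$ has regret at least $cL\epsilon/(\log L)^2$.*

## 7 CONCLUSION

For every Gaussian prior, planning ahead gains at most logarithmic factors in regret and budget over a one-step rule, both without noise and at a fixed noise level. We do not claim that the powers of $L$ in the budgets are optimal. They matter for priors whose complexity is itself polylogarithmic, for which our bounds do not give the sharp exponent. We leave open whether another efficient method can remove the factor $L$ from the regret.

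---

# Supplementary Material

Section A proves the lower bound for adaptive policies. Section B analyses the potential and proves Theorem 1 and Corollary 1. Section C treats noise and batches, and Section D verifies the examples.

We write $Q$ for the standard normal upper tail and $\varphi$ for its density. For $b\ge0$ we use the standard bounds
$$Q(b)\le\tfrac12e^{-b^2/2},\qquad \frac{\varphi(b)}{Q(b)}\le1+b,\qquad\int_b^\infty Q(u)\,du\le\varphi(b).\tag{6}$$
We also write $h(\xi)=\max_x\big(m(x)+\langle\phi_x,\xi\rangle\big)$.

## A PROOFS FOR THE LOWER BOUND

### A.1 Proof of Proposition 1

Let $h_\beta(\xi)=\beta^{-1}\log\sum_xe^{\beta f(x)}$. This function is smooth and convex, with bounded Hessian and $|\nabla h_\beta|\le1$. If $\phi_x\ne\phi_y$, then $f(x)\ne f(y)$ almost surely. Hence all maximisers almost surely share one feature vector, and $\nabla h_\beta(\xi)\to\phi_{x^*}$ as $\beta\to\infty$.

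Gaussian integration by parts and dominated convergence give
$$\mathbb E\nabla^2h_\beta(\xi)=\mathbb E[\nabla h_\beta(\xi)\xi^\top]\to H.$$
So $H$ is symmetric and positive semidefinite.

Let $\xi'$ be an independent copy of $\xi$ and let $\xi_\theta=\xi\sin\theta+\xi'\cos\theta$. For each $\theta$, the vector $\xi_\theta$ and its derivative $\dot\xi_\theta$ are independent standard Gaussians. Therefore
$$
\begin{aligned}
\mathbb E|\nabla h_\beta(\xi)-\mathbb E\nabla h_\beta(\xi)|
&\le\mathbb E|\nabla h_\beta(\xi)-\nabla h_\beta(\xi')|&&\text{(Jensen)}\\
&\le\int_0^{\pi/2}\mathbb E|\nabla^2h_\beta(\xi_\theta)\dot\xi_\theta|\,d\theta&&\text{(integrating along the arc)}\\
&\le\tfrac\pi2\,\mathbb E\|\nabla^2h_\beta(\xi)\|_F&&\text{(independence and Jensen)}\\
&\le\tfrac\pi2\,\mathbb E\operatorname{tr}\nabla^2h_\beta(\xi)&&\text{(convexity)}.
\end{aligned}
$$
Letting $\beta\to\infty$ completes the proof. ∎

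### A.2 Inflating the Residual Uncertainty

The next lemma says that a slight inflation of a Gaussian law increases the regret of stopping by at most a constant factor, plus $\epsilon$.

**Lemma 1.** *Let $g$ be a centred Gaussian vector on $X$ with variances at most one, and let $\mu\in\mathbb R^X$. Put $F(\theta)=\mathbb E\max(\mu+\theta g)-\max\mu$ and $s=1/(4L)$. Then $F(1+s)\le3F(1)+\epsilon$.*

*Proof.* Let $x_0$ maximise $\mu$ and put $d_x=\mu(x_0)-\mu(x)\ge0$. Write $g(x)-g(x_0)=\tau_xZ_x$, where $0\le\tau_x\le2$ and the $Z_x$ are jointly Gaussian standard normals. Then
$$F(\theta)=\mathbb E\max_x(\theta\tau_xZ_x-d_x).$$
The maximum is non-negative, and indices with $\tau_x=0$ never make it positive. Omitting those indices, we have
$$F(\theta)=\theta\int_0^\infty\mathbb P\big(\exists x:Z_x>b_x(u,\theta)\big)\,du,\qquad b_x(u,\theta)=\frac{u+d_x/\theta}{\tau_x}.\tag{7}$$

Fix $u>0$ and write $b_x=b_x(u,1+s)$. Let $B=\sqrt{2L}$, $\omega=sB$ and $J=\{x:b_x\le B\}$. For $x\in J$,
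$$b_x(u,1)\le(1+s)b_x\le b_x+\omega.\tag{8}$$

*Indices in $J$.* Assume $J$ is non-empty. Let $W=\max_{x\in J}(Z_x-b_x)$, and let $E_x$ be the event that $x$ is the first index attaining this maximum.

Condition on the residuals $Z_y-\operatorname{Cov}(Z_y,Z_x)Z_x$ for $y\in J$, which are independent of $Z_x$. All the covariances are at most one, so each difference $Z_x-Z_y$ is then a non-decreasing function of $Z_x$. Up to a null set, $E_x$ is therefore the event $\{Z_x>\zeta\}$ for some $\zeta\in[-\infty,\infty]$.

The conditional probabilities of $E_x\cap\{W>0\}$ and $E_x\cap\{W>\omega\}$ are $Q(\max\{\zeta,b_x\})$ and $Q(\max\{\zeta,b_x+\omega\})$. They are equal if $\zeta\ge b_x+\omega$. Otherwise, by Eqn (6), their ratio is at most
$$\frac{Q(b_x)}{Q(b_x+\omega)}\le e^{\omega(1+B+\omega)}=e^{s(B+(1+s)B^2)}\le e^{13/16}.$$
The last step uses $L\ge2$, which gives $B\le L$ and $s\le1/8$. Averaging, summing over $x$ and using Eqn (8), we obtain
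$$\mathbb P(\exists x\in J:Z_x>b_x)\le e^{13/16}\,\mathbb P(W>\omega)\le e^{13/16}\,\mathbb P\big(\exists x:Z_x>b_x(u,1)\big).$$

*Indices outside $J$.* By a union bound and a change of variables, their contribution to the integral in Eqn (7) is at most
$$\sum_x\tau_x\int_B^\infty Q(b)\,db\le2N\varphi(B)\le Ne^{-L}=\epsilon/e^2.$$

Combining the two parts gives $F(1+s)\le\frac98\big(e^{13/16}F(1)+\epsilon/e^2\big)\le3F(1)+\epsilon$. ∎

### A.3 Proof of Proposition 2

Run $\mathcal A$ on a standard Gaussian vector $\xi'$. Let $P$ be its projector and let $v=P\xi'$. Let $\xi$ be a standard Gaussian vector independent of this run. By Eqn (1), $v+(I-P)\xi$ is standard Gaussian and $\mathbb Ev=0$.

The posterior mean of the recommended point is at most $h(v)$, so
$$R_0:=\mathbb Eh(\xi)-\mathbb Eh(v)\le R(\mathcal A).$$
Apply Lemma 1 conditionally on $(v,P)$, with $\mu(x)=m(x)+\langle\phi_x,v\rangle$ and $g(x)=\langle\phi_x,(I-P)\xi\rangle$. The average of $F(1)$ is $R_0$. Hence
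$$\mathbb Eh\big(v+(1+s)(I-P)\xi\big)\le\mathbb Eh(v)+3R_0+\epsilon=\mathbb Eh(\xi)+2R_0+\epsilon.\tag{9}$$

For a bound in the other direction, let $Y$ be the maximiser associated with $\xi$. Using $Y$ as a candidate in the maximum gives
$$h\big(v+(1+s)(I-P)\xi\big)\ge h(\xi)+\langle\phi_Y,v\rangle+s\langle\phi_Y,\xi\rangle-(1+s)\langle\phi_Y,P\xi\rangle.$$
The pair $(Y,\xi)$ is independent of $(v,P)$. The three inner products therefore have expectations $0$, $\rho$ and $\Lambda(\mathcal A)$. Comparing with Eqn (9),
$$s\rho-(1+s)\Lambda(\mathcal A)\le2R(\mathcal A)+\epsilon.$$
Dividing by $s=1/(4L)$ gives the first claim. The second follows from Proposition 1 and $\|P\|_F\le\sqrt n$. ∎

## B PROOFS FOR NOISE-FREE OPTIMISATION

### B.1 Proof of Proposition 3

Let $\chi(p)=p\log(e/p)$ and $r_x=|\phi_x-z|$. Indices with $p_x=0$ or $r_x=0$ contribute nothing, and we omit them from the termwise bounds.

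For any orthogonal projector $P$, let $p'_x=\mathbb P(x^*=x\mid P\xi)$. The ratio $p'_x/p_x$ is the density of the law of $P\xi$ given $x^*=x$, relative to its unconditional law. Apply the variational inequality for relative entropy to the test function $\langle Pc_x,\cdot\rangle$. This gives
$$\mathbb E\Big[\frac{p'_x}{p_x}\log\frac{p'_x}{p_x}\Big]\ge|Pc_x|^2-\log\mathbb Ee^{\langle Pc_x,P\xi\rangle}=\tfrac12|Pc_x|^2.\tag{10}$$

*Size of the potential.* Taking $P=I$ in Eqn (10) yields $|c_x|\le\sqrt{2\log(1/p_x)}\le\log(e/p_x)$. Since $\sum_xp_xc_x=0$,
$$\rho=\sum_xp_x\langle\phi_x-z,c_x\rangle\le\Psi(z).$$
The tangent to the concave function $\chi$ at $e^{-L}$ gives $\chi(p)\le Lp+e^{-L}$. If $|z|\le1$, then $\sum_xr_xe^{-L}\le2Ne^{-L}\le\epsilon$. This proves Eqn (3).

*Decrease of the potential.* Since $\mathbb Ep'_x=p_x$, Eqn (10) and the bound $\chi(p)\ge p$ give
$$\chi(p_x)-\mathbb E\chi(p'_x)\ge\tfrac12p_x|Pc_x|^2,\qquad \mathbb E\chi(p'_x)\ge p_x.$$
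The new weight $r'_x=|(I-P)(\phi_x-z)|$ is deterministic, and
$$r'_x=r_x\sqrt{1-|P\nu_x|^2}\le r_x\big(1-\tfrac12|P\nu_x|^2\big).$$
Consequently,
$$
\begin{aligned}
r_x\chi(p_x)-r'_x\mathbb E\chi(p'_x)
&=r_x\big(\chi(p_x)-\mathbb E\chi(p'_x)\big)+(r_x-r'_x)\mathbb E\chi(p'_x)\\
&\ge\tfrac12p_xr_x\big(|Pc_x|^2+|P\nu_x|^2\big)\\
&\ge p_x\langle\phi_x-z,Pc_x\rangle.
\end{aligned}
$$
Summing over $x$ and using $\sum_xp_xc_x=0$ proves Eqn (4). ∎

### B.2 Proof of Proposition 4

If $S=0$, then $H=0$ and $U=0$, so assume $S>0$. Take $z=0$ in Proposition 3, write $w_x=p_x\sigma_x$, and set
$$D=\sum_{x,y}w_xw_y\big(\langle c_x,\nu_y\rangle^2+\langle\nu_x,\nu_y\rangle^2\big).$$

*The algorithm makes progress proportional to $D$.* Each proposal is accepted with probability $S$. The point $y$ is therefore evaluated with probability at least
$$w_y\frac{1-(1-S)^M}{S}\ge\frac{w_y}{S+1/M},$$
where we used $(1-S)^M\le1/(1+MS)$. This choice is independent of $f$, and the evaluation has projector $\nu_y\nu_y^\top$. The first inequality in Eqn (4) gives
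$$D\le2\Delta(S+1/M).\tag{11}$$

*The quantity $D$ controls $H$.* We have $H=\sum_xw_x\nu_xc_x^\top$, and $H$ is symmetric. Using $2ab\le a^2+b^2$,
$$\|H\|_F^2=\operatorname{tr}(H^2)=\sum_{x,y}w_xw_y\langle c_x,\nu_y\rangle\langle c_y,\nu_x\rangle\le D.\tag{12}$$

*The quantities $D$ and $\rho$ control $S$.* By Cauchy–Schwarz,
$$|\bar\phi|^2=\sum_{x,y}w_xw_y\langle\nu_x,\nu_y\rangle\le S\sqrt D.$$
The triangle inequality and Proposition 1 then give
$$S\le|\bar\phi|+\tfrac\pi2\rho\le\tfrac12(S+\sqrt D)+\tfrac\pi2\rho.$$
Hence $U\le\pi\rho+\sqrt D$.

Inserting Proposition 2 and Eqn (12), we obtain
$$U\le4\pi L\big(2R(\mathcal A)+\epsilon\big)+\big(\pi(4L+1)+1\big)\sqrt{nD}.$$
The last coefficient is at most $15L$ because $L\ge2$. Eqn (11) and $S\le U$ complete the proof. ∎

### B.3 Proof of Theorem 1

Fix a policy $\mathcal A$ of length $n=n^*(\epsilon)$ with $R(\mathcal A)\le\epsilon$. Let $R_t$ be its regret when it is run from the beginning, with fresh randomness, on a function drawn from the posterior after $t$ rounds. The posteriors average to the prior, so $\mathbb ER_t=R(\mathcal A)\le\epsilon$.

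Let $u_t=\mathbb EU_t$, $\psi_t=\mathbb E\Psi_t(0)$ and $\delta_t=\psi_t-\psi_{t+1}$. Proposition 3 and $S_t\le\Psi_t(0)$ give
$$u_t\le\psi_t\le Lu_t+\epsilon,\qquad\psi_0\le L.\tag{13}$$
Apply Proposition 4 to the posterior and take expectations. Cauchy–Schwarz and $12\pi<40$ give
$$u_t\le40L\epsilon+\sqrt{450\,nL^2\,\delta_t\,(u_t+1/M)}.\tag{14}$$

Suppose that $u_t>\eta$ for all $t\le T$, and put $q=1+1/(M\eta)$. Then $40L\epsilon\le u_t/2$ and $u_t+1/M\le qu_t$. Eqn (13) also gives $\psi_t\le1.01Lu_t$. For $t<T$, Eqn (14) now implies
$$\delta_t\ge\frac{u_t}{1800\,nL^2q}\ge\frac{\psi_t}{2000\,nL^3q}.$$
It follows that
$$\eta<u_T\le\psi_T\le L\exp\Big(-\frac T{2000\,nL^3q}\Big)\le L\epsilon,$$
a contradiction.

So $u_t\le\eta$ for some $t\le T$. By Eqn (2), the regret at time $t$ is at most $\mathbb E\rho_t\le u_t$. The regret at time $T$ is no larger. ∎

### B.4 Proof of Corollary 1

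Dudley's inequality bounds the expected supremum of the increments of a centred Gaussian process, over pairs at canonical distance at most $r$, by a universal constant times $\int_0^r\sqrt{\log\mathcal P(u)}\,du$. Here $\mathcal P(u)$ is the packing number in the canonical metric. Our assumption gives $\log\mathcal P(u)\le d\log(1+(C/u)^{1/\alpha})$, and it also makes the mean Hölder continuous. Hence, for $\delta\le1$,
$$\mathbb E\sup_{\|x-y\|_\infty\le\delta}|f(x)-f(y)|\le C'\sqrt d\,\delta^{\alpha/2},$$
with $C'$ depending only on $C$ and $\alpha$. Choose a grid $X$ whose mesh makes this at most $\epsilon$. We can take $\log N=O(d\log(d/\epsilon))$.

We next simulate the given policy using measurements of the grid values $f_X$. Given the past, $f$ is Gaussian and the next functional is fixed. Regressing this functional on $f_X$ writes it as $b+\langle a,f_X\rangle+\lambda Z$. The coefficients are determined by the past, and $Z$ is standard normal and independent of the past and $f_X$. Measuring $(a,\lambda)$ and adding $b$ therefore reproduces, inductively, the joint law of $f_X$ and the outcomes.

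Rounding the recommendation to the grid gives a policy of length $n$ with regret at most $2\epsilon$ on $X$. Apply Theorem 1 at accuracy $2\epsilon$, with $M=\lceil1/\epsilon\rceil$. Passing back to the continuous maximum adds at most $\epsilon$ to the regret. ∎

## C PROOFS FOR NOISY AND BATCHED OPTIMISATION

### C.1 Proof of Proposition 5

We use the potential $\Psi^\circ=\min_z\Psi(z)$. The minimum is attained in the span of the features, so it depends only on the posterior. Propositions 1 and 3, with $z=\bar\phi$ for the upper bound, give
$$\rho\le\Psi^\circ\le\tfrac\pi2L\rho+\epsilon.$$

Let $\psi_t=\mathbb E\Psi_t^\circ$, so that $\psi_0\le L$, and let $\delta_t=\psi_t-\psi_{t+1}$. Apply Eqn (4) at a minimising $z$. Together with Eqn (5), this yields $\delta_t\ge\gamma(\mathbb E\Lambda_t(\mathcal A)-\epsilon)$.

As in Section B.3, the posterior regret of $\mathcal A$ averages to at most $\epsilon$. Proposition 2 and $4L+1\le4.5L$ then give
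$$\mathbb E\rho_t\le16.5L\epsilon+4.5L\,\delta_t/\gamma.$$
Whenever $\mathbb E\rho_t>33L\epsilon$, we have $\psi_t\le1.6L\,\mathbb E\rho_t$ and
$$\delta_t\ge\frac{\gamma\,\mathbb E\rho_t}{9L}\ge\frac{\gamma\psi_t}{15L^2}.$$

Let $K=\lceil15\gamma^{-1}L^2\log(1/\epsilon)\rceil$. If $\mathbb E\rho_t>33L\epsilon$ for all $t<K$, then $\mathbb E\rho_K\le\psi_K\le L\epsilon$. In either case $\mathbb E\rho_t\le33L\epsilon$ for some $t\le K$. Eqn (2) and monotonicity of the regret finish the proof. ∎

### C.2 Proof of Theorem 2

We work under the current posterior and omit $t$. Let $\mathcal A$ be the given policy. The matrix $H$ vanishes on the noise coordinates, and
$$\phi_y^\top H\phi_y=\mathbb E\big[k(y,x^*)(f(y)-\mu(y))\big].$$
A noisy evaluation at $y$ has a measurement vector of squared length $\lambda^2+\sigma_y^2$. Its projector $P_y$ therefore satisfies $\operatorname{tr}(P_yH)=\alpha(y)$.

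For noisy evaluations at $y_1,\dots,y_n$, let $V$ have the measurement vectors as its rows. Their noise coordinates are distinct, so $VV^\top\succeq\lambda^2I$. Thus
$$P=V^\top(VV^\top)^{-1}V\preceq\lambda^{-2}V^\top V.$$
Since $H\succeq0$,
$$\operatorname{tr}(PH)\le\lambda^{-2}\sum_i\phi_{y_i}^\top H\phi_{y_i}\le n(1+\lambda^{-2})\max_y\alpha(y).$$
Averaging over the choices of $\mathcal A$ gives $\max_y\alpha(y)\ge\gamma\Lambda(\mathcal A)$, with $\gamma^{-1}=n(1+\lambda^{-2})$. Proposition 5 proves the first claim.

For the second claim, note that $|k(y,x^*)|\le\sigma_y$. The random variable averaged in $\alpha(y)$ is thus bounded in absolute value by that of a standard normal, and is sub-Gaussian with a universal constant. With $J$ samples, the expected largest estimation error over $y$ is $O(\sqrt{L/J})$. For a suitable $J=O(L/(\gamma\epsilon)^2)$, this is at most $\gamma\epsilon/2$. The selected point then has expected acquisition value at least $\max_y\alpha(y)-\gamma\epsilon$, so Eqn (5) still holds. ∎

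### C.3 Proof of Theorem 3

Given the past, the replayed batch is independent of $f$. Its projector has the law of the projector of $\mathcal A$ under the current posterior. The left side of Eqn (5) therefore equals $\Lambda_t(\mathcal A)$, and Proposition 5 applies with $\gamma=1$. ∎

## D PROOF OF PROPOSITION 6

**(a)** Let $f(1)=0$ and $f(2)\sim\mathcal N(-b,1)$, where $Q(b)=1/(2T)$. Then $0<b\le\sqrt{2\log T}$. Evaluating point 2 gives zero regret.

Evaluating point 1 reveals nothing. So, with probability $(1-1/(2T))^T\ge1/2$ and independently of $f$, Thompson sampling never evaluates point 2 and recommends point 1. By Eqn (6), $Q\ge Q(b)/e$ on $[b,\,b+1/(b+2)]$. The regret is therefore at least
$$\frac12\int_b^\infty Q(u)\,du\ge\frac{1}{4eT(b+2)}.$$

**(b)** Let $K=N/2$, $\ell=\log K$, $b=\sqrt{2\ell}$ and $w=(\log\ell)^2/b$. The prior has two independent blocks of $K$ points.

- The first block consists of independent standard normals.
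- The second block has values $-2w+\langle a_x,\zeta\rangle$. Here $\zeta$ is standard Gaussian in dimension $r=\lceil6\ell^3\rceil$, and the $a_x$ are unit vectors with pairwise inner products at most $1/\ell$.

Such vectors exist. By Hoeffding's inequality, a pair of normalised random sign vectors violates the condition with probability at most $e^{-r/(2\ell^2)}\le K^{-3}$, and there are fewer than $K^2$ pairs. Let $G_1$ and $G_2$ be the two block maxima.

*A good policy.* At most $r$ evaluations reveal the entire second block, and we recommend its maximiser. Standard estimates give $\mathbb EG_1=b-O(\log\ell/b)$ and $\mathbb E\max f\le\sqrt{2\log N}=b+O(1/b)$.

The Sudakov–Fernique inequality says that, of two centred Gaussian vectors, one with larger increment variances for all pairs has the larger expected maximum. It gives
$$\mathbb EG_2\ge-2w+\sqrt{1-1/\ell}\;\mathbb EG_1.$$
The regret is thus at most $2w+O(\log\ell/b)\le3w$ for large $N$. Set $\epsilon=3w$. Then $L=\ell+O(\log\ell)$ and $r=O(L^3)$.

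*Algorithm 1.* By Eqn (6), for large $N$ the probability that $x^*$ lies in the second block is at most
$$\mathbb P(G_2>b-w)+\mathbb P(G_1\le b-w)\le KQ(b+w)+e^{-KQ(b-w)}\le2e^{-(\log\ell)^2}.$$
We may draw all $M$ proposals in every round without changing the algorithm. Each has the same marginal law as $x^*$. The event $E$ that some evaluation lies in the second block therefore has probability at most $2MTe^{-(\log\ell)^2}=o(1/\ell)$.

The event $E$ is determined by the data. Cauchy–Schwarz and $\mathbb E(\max f)^2=O(\ell)$ give
$$\mathbb E[\mathbf 1_E\max\mu_T]\le\mathbb E[\mathbf 1_E\max f]=o(1).$$
Outside $E$, every unevaluated point has posterior mean at most zero. The successive new values observed in the first block are independent standard normals, so
$$\mathbb E[\mathbf 1_{E^c}\max\mu_T]\le\sqrt{2\log(T+1)}=O(\sqrt{\log\ell}).$$
The regret is therefore at least $\mathbb EG_1-O(\sqrt{\log\ell})\ge b/2$ for large $N$. Since $b/\epsilon=2\ell/(3(\log\ell)^2)$, the claim follows. ∎
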